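# Deterministic message passing on hypergraphs needs polynomial capacity to approximate overlap levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap-aware hypergraph neural networks (HGNNs) group nodes by how strongly their hyperedges overlap, a quantity supplied by preprocessing. We ask whether a network can compute this quantity itself, even roughly. With fresh random features, one layer of polylogarithmic width is known to suffice. We prove unconditional worst-case lower bounds for deterministic networks. These may use identifiers and arbitrary aggregation functions, and are limited only in capacity, that is, depth times bits per message. Let $n$ count nodes and hyperedges. First, for any fixed power of two $d$, two-stage message passing needs capacity $\Omega(\sqrt n)$ to distinguish nearly minimal from nearly maximal overlap at nodes of degree $d$. This bound is linear in the number of hyperedges, and in that parameter it is optimal up to a logarithm. Second, for every $\delta>0$ there is $c>0$ such that even an $n^c$-approximation needs capacity $n^{1/2-\delta}$. Third, if every incidence may carry its own message, a fixed approximation ratio $\gamma$ still needs capacity $n^{\Omega(1/\gamma^2)}$.

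## 1. Introduction

A hypergraph records interactions among groups of nodes. Most HGNNs process it in two stages: each hyperedge summarizes its members, and each node then combines the summaries of its hyperedges (Huang & Yang, 2021; Chien et al., 2022). When these hyperedges share members, the same information reaches the node several times. Lee et al. (2021) measure this repetition by *overlapness*, the total size of the hyperedges containing a node divided by the size of their union.

Yang et al. (2025) build OMA-HGNN on this measure. They cluster the training nodes into three overlap levels and learn, for each level, how to balance structural and feature attention. The levels are computed beforehand and enter only through the training weights. Their complexity analysis charges this step the cost of one sparse aggregation. A natural improvement would let the classifier infer the levels, so that its attention could respond to overlap on unseen hypergraphs.

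On one hand, this improvement looks cheap. The numerator of overlapness is a single aggregation, and the randomized sketch of Cohen (1997) estimates the denominator with one more. On the other hand, a trained HGNN is deterministic, and the standard arguments against deterministic counting do not reach large approximation ratios here. Each item being counted is itself a node that knows all its hyperedges and can assist in the count. Moreover, if the network is cut into two sides, each side can count the neighbors covered by its own hyperedges. The larger count is already correct within a factor of two.

We show that the improvement is nevertheless impossible at small capacity. Our contributions are as follows:

- We prove that deterministic two-stage networks confuse the two extremes of the overlap scale unless their capacity is linear in the number of hyperedges. A one-layer network matches this up to a logarithm for target nodes of bounded degree. The lower bound allows global communication, and it also covers the three-level clustering of OMA-HGNN.

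- We show that a small polynomial approximation ratio is almost as expensive. The proof reshapes one node's neighborhood while preserving every message in the network, although each altered incidence is visible at both of its ends.

- We prove a polynomial lower bound for every fixed ratio when messages may depend on their recipient. This is the CONGEST model of distributed computing on the incidence graph.

These results concern message passing. They give no running-time lower bound for centralized preprocessing, and they do not bear on the reported accuracy of OMA-HGNN.

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 gives the constructions and theorems, and Section 5 draws their consequences. Section 6 concludes. The main proofs are in the appendices.

## 2. Related works

### 2.1. Expressive power of HGNNs

UniGNN (Huang & Yang, 2021) and AllSet (Chien et al., 2022) send one message from a hyperedge to all its members. ED-HNN (Wang et al., 2023) lets that message depend on the recipient. Jiang et al. (2026) give an expressivity hierarchy for HGNNs without identifiers. For graph networks with identifiers, Loukas (2020) bounds depth times width through distributed computing, and we adopt this notion of capacity. These works do not quantify the approximation of overlap.

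### 2.2. Estimating neighborhood sizes

Cohen (1997) estimates all neighborhood sizes by propagating minima of random ranks. Gutin et al. (2018) show that exact subquadratic computation of all second-neighborhood sizes would speed up satisfiability. Chierichetti et al. (2026) bound the size of sketches that answer neighborhood queries for sets of vertices.

Deterministic approximation of a union is hard in streaming and communication models (Alon et al., 1999), even for large ratios (Chakrabarti & Kale, 2016). These are the closest antecedents of our results. In them, however, each set is private to one player, and no participant sees which sets contain a given item.

### 2.3. Distributed lower bounds

Two-party reductions give nearly linear CONGEST bounds for exact distance information, including at distance two (Frischknecht et al., 2012; Holzer & Wattenhofer, 2012). Our second construction nests cuts of this kind. For global broadcasts, Drucker et al. (2014) treat subgraph detection. Chen and Grossman (2019) treat planted cliques in directed graphs, where each input bit is seen by one processor. We know of no earlier polynomial lower bound, in either model, for deterministically approximating second-neighborhood sizes within every constant ratio.

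## 3. Preliminaries

### 3.1. Hypergraphs and overlap

A hypergraph on labeled sets $\mathcal V,\mathcal E$ is given by an arbitrary incidence matrix $\mathbf H\in\{0,1\}^{\mathcal V\times\mathcal E}$. Thus repeated or empty hyperedges and isolated nodes are allowed. We call nodes and hyperedges *units* and put $n=|\mathcal V|+|\mathcal E|$. For a node $v$ of degree $d_v\ge1$, define

$$
N(v)=\bigcup_{e\ni v}e,\qquad p_v=\frac{\sum_{e\ni v}|e|}{|N(v)|}\in[1,d_v].
$$

Some nodes are designated as training nodes. A network has *ratio* $\gamma$ if, for every $\mathbf H$, each non-isolated training node $v$ outputs a number in $[p_v/\gamma,p_v]$.

### 3.2. Two models of message passing

A network is designed for fixed $\mathcal V$, $\mathcal E$, training nodes and input features. Each unit initially knows its own label and the labels of its incident units. In each of $L$ layers, the nodes send messages and then the hyperedges do. Every message has $W/L$ bits, and $W$ is the *capacity*. Messages and outputs are arbitrary functions of everything the unit knows.

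- In a **two-stage network**, each unit sends one message per layer. For the lower bound we let *every* unit hear it, which covers global pooling and global attention. The list of all messages is the *transcript*.
- In an **incidence-wise network**, each unit sends a separate message to each incident unit.

At finite precision, both attention mechanisms of OMA-HGNN are two-stage networks. A message consists of an embedding and $O(\log n)$ bits of degree information. A network whose random features are drawn once and then frozen counts as deterministic.

### 3.3. Information inequalities

We write $\|\mu-\nu\|$ for total variation distance and $D$ for relative entropy in nats. We use the chain rule and Pinsker's inequality, $\|\mu-\nu\|\le\sqrt{D(\mu\|\nu)/2}$. We also use superadditivity: $D(\mu\|\bigotimes_i\nu_i)\ge\sum_iD(\mu_i\|\nu_i)$, where $\mu_i$ are the marginals of $\mu$.

## 4. The proposed constructions

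### 4.1. Subcube hypergraphs for two-stage networks

Let $h\ge1$ and $1/\eta\ge4$ be integers. Put

$$
d=2^h,\qquad \Gamma=\eta^{-h},\qquad r=\Gamma^{40}W,\qquad M=\Gamma^{51}W^2.
$$

We have not optimized the exponents. There are $r$ training nodes $v$ and $M$ *data nodes* $u$. Each training node $v$ lies in $d$ hyperedges $e_{v,z}$, indexed by $z\in\{0,1\}^h$. These contain no other training node.

For each pair $(u,v)$, the set $\{z:u\in e_{v,z}\}$ is empty or a subcube. It is therefore a *pattern* in $\mathcal P=\{\emptyset\}\cup\{0,1,*\}^h$. The *profile* of $u$ is its list of patterns $y^u\in\mathcal P^r$. The $M$ profiles determine the hypergraph.

Define the weights

$$
\omega(0)=\omega(1)=\omega'(*)=1-\eta,\qquad \omega(*)=\omega'(0)=\omega'(1)=\eta .
$$

With $\kappa=\eta/d$, define laws $P_0,\dots,P_h$ on $\mathcal P$ by

$$
P_j(\pi)=\kappa\prod_{i\le j}\omega'(\pi_i)\prod_{i>j}\omega(\pi_i)\quad(\pi\ne\emptyset),
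$$

placing the remaining mass on $\emptyset$. If $|\pi|$ is the number of points in $\pi$, then

$$
\mathbb E_{P_j}|\pi|=\kappa d,\qquad P_j(\pi\neq\emptyset)=\kappa(1+\eta)^j(2-\eta)^{h-j}. \tag{1}
$$

Thus $P_0$ makes the hyperedges at $v$ nearly disjoint, and $P_h$ makes them nearly equal, when $\eta h$ is small. We will pass from $P_0$ to $P_h$ at one training node, one cube direction at a time, while keeping the transcript fixed.

### 4.2. Nested hypergraphs for incidence-wise networks

For an integer $h\ge1$, put

$$
Q=4h^2,\qquad q=64h^2W,\qquad g=2h^3q^h,\qquad U=[q]^{h-1}\times[8h^5q].
$$

Note that $|U|=4h^2g$. Subscripts such as $u_{>i}$ and $U_{>i}$ select coordinates. The training nodes form the grid $[g]^h$, and the data nodes form $U\times\mathbb Z_Q$.

The hypergraph $\mathcal G(X)$ is specified by tables $X=(X_1,\dots,X_h)$, where $X_j:[g]^j\times U_{\ge j}\to\mathbb Z_Q$. We abbreviate $X_j(v_{\le j},u_{\ge j})$ to $X_j(v,u)$.

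For $0\le i\le h$, a hyperedge of *class* $i$ is labeled by $(\ell,u_{>i},t)$ with $t\in\mathbb Z_Q$. Here $\ell$ is a grid line in direction $i+1$ if $i<h$, and a single grid point if $i=h$. The hyperedge contains:

- the training nodes $v\in\ell$ with $\sum_{j>i}X_j(v,u)=t$;
- the data nodes $(u,z)$ with the given $u_{>i}$ and $z=t+\sum_{j\le i}X_j(v,u)$, where $v\in\ell$.

The first sum depends on $u$ only through $u_{>i}$. The second is the same for all $v\in\ell$. Each class therefore joins $v$ to exactly the data nodes

$$
\Big(u,\ \sum_{j=1}^hX_j(v,u)\Big),\qquad u\in U. \tag{2}
$$

We will splice $h+1$ such hypergraphs so that, at one training node, the classes cover mostly different data nodes.

### 4.3. Lower bound analysis

**Theorem 1.** *Let $h,W\ge1$ and $1/\eta\ge4$ be integers, and put $d=2^h$ and $\Gamma=\eta^{-h}$. There are sets of units with*

$$
|\mathcal E|\le\Gamma^{41}W,\qquad n\le\Gamma^{52}W^2
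$$

*such that the following holds. For every deterministic two-stage network of capacity $W$, there are two hypergraphs with identical transcripts, in which each training node has the same $d$ incident hyperedge labels, and a training node $v$ whose two overlap values satisfy*

$$
p_v\le(1+\eta)^{h+1},\qquad p'_v\ge d\,(1+\eta)^{-h-1}.
$$

*In particular, $v$ gives the same output on both.* (Proof in Appendix C.)

**Theorem 2.** *For all integers $h,W\ge1$, there are sets of $n\le(2hW)^{O(h^2)}$ units on which no deterministic incidence-wise network of capacity $W$ has ratio $h$. The same holds for approximating $|N(v)|$.* (Proof in Appendix D.)

### 4.4. Upper bound analysis

Cohen's sketch is a one-layer randomized network. Each node sends $O(\varepsilon^{-2}\log n)$ random ranks, and each hyperedge sends its size and the coordinatewise minima. With capacity $O(\varepsilon^{-2}\log^2n)$, it attains ratio $1+\varepsilon$ at all nodes of any given hypergraph with probability at least $1-1/n$. Without randomness we have the following bound.

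**Proposition 1.** *For $0<\varepsilon\le1$, a deterministic one-layer two-stage network of capacity $O(\varepsilon^{-2}d\,|\mathcal E|\log n)$ attains ratio $1+\varepsilon$ at all non-isolated nodes of degree at most $d$. It uses only messages between incident units.* (Proof in Appendix A.)

## 5. Consequences for overlap-aware networks

**Corollary 1.** *For all sufficiently large $W$, each task below is impossible for deterministic two-stage networks of capacity $W$ on some sets of units of the stated size.*

*(a) Distinguishing $p_v\le1+\delta$ from $p_v\ge d-\delta$ at training nodes of degree $d$, with $|\mathcal E|=O(W)$ and $n=O(W^2)$. Here $d\ge2$ is a fixed power of two and $\delta\in(0,1/2)$ is fixed.*

*(b) Attaining ratio $n^c$, with $|\mathcal E|\le W^{1+\delta}$ and $n\le W^{2+\delta}$. Here $\delta>0$ is fixed and $c=c(\delta)>0$.*

*(c) Labeling the training nodes low, medium or high according to an optimal 3-means clustering of their overlap values, with $|\mathcal E|=O(W)$ and $n=O(W^2)$.*

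*Proof.* For (a), choose $\eta$ in Theorem 1 so that $(1+\eta)^{h+1}\le1+\delta/d$.

For (b), take $\eta=1/4$ and $h=\lfloor(\delta/52)\log_4W\rfloor$. Then $p'_v/p_v\ge\frac{16}{25}(\frac{32}{25})^h=W^{\Omega(\delta)}$.

For (c), start from (a) with $d=4$ and $\delta=1/5$. For each $i\in\{1,2,4\}$, add $16r$ training nodes, each lying in $i$ singleton hyperedges of its own. These nodes have overlap $i$. The added units have fixed inputs, so their messages are functions of earlier messages and Theorem 1 still applies.

The centers $1,2,4$ have cost at most $r$. Hence every optimal clustering has a center within $1/4$ of each of these three values. The node $v$ is therefore low in one hypergraph and high in the other. ∎

Table 1 compares the bounds. By part (a), a deterministic two-stage network of capacity $o(|\mathcal E|)$ cannot in general beat, by any fixed margin, the ratio $d$ obtained by always answering $1$.

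**Table 1.** Worst-case capacity for approximating overlap.

| Network | Ratio | Capacity | Source |
|---|---|---|---|
| Randomized, two-stage | fixed $1+\varepsilon$ | $O(\log^2 n)$ | Cohen (1997) |
| Deterministic, two-stage, fixed target degree $d$ | fixed $1+\varepsilon$ | $O(\lvert\mathcal E\rvert\log n)$ | Proposition 1 |
| Deterministic, two-stage, fixed target degree $d=2^h$ | fixed $\gamma<d$ | $\Omega(\lvert\mathcal E\rvert)$ and $\Omega(\sqrt n)$ | Corollary 1(a) |
| Deterministic, two-stage | $n^{c(\delta)}$ | $\Omega(n^{1/2-\delta})$ | Corollary 1(b) |
| Deterministic, incidence-wise | fixed $\gamma$ | $n^{\Omega(1/\gamma^2)}$ | Theorem 2 |

## 6. Conclusion

We have shown that the preprocessing step of OMA-HGNN cannot be replaced, with a worst-case guarantee, by deterministic message passing of subpolynomial capacity. For two-stage networks this remains true when only the three overlap levels are required. Fresh random features reduce the capacity needed to approximate overlap to a polylogarithm.

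Two gaps remain. For fixed $d$, Theorem 1 is nearly tight in $|\mathcal E|$, but in terms of $n$ it gives $\Omega(\sqrt n)$, against the $O(n)$ bits needed to list a hyperedge. For incidence-wise networks, we do not know whether the exponent must decay with the ratio.

## References

Alon, N., Matias, Y., & Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, 180.

Chakrabarti, A., & Kale, S. (2016). Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. *FOCS*.

Chen, L., & Grossman, O. (2019). Broadcast congested clique: Planted cliques and pseudorandom generators. *PODC*.

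Chien, E., Pan, C., Peng, J., & Milenkovic, O. (2022). You are AllSet: A multiset function framework for hypergraph neural networks. *ICLR*.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., Tani, E., & Tomkins, A. (2026). Sketching intersection profiles: A simple proof and three applications. arXiv:2606.13182.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 55.

Drucker, A., Kuhn, F., & Oshman, R. (2014). On the power of the congested clique model. *PODC*.

Frischknecht, S., Holzer, S., & Wattenhofer, R. (2012). Networks cannot compute their diameter in sublinear time. *SODA*.

Gutin, G., Mertzios, G. B., & Reidl, F. (2018). Lower and upper bound for computing the size of all second neighbourhoods. arXiv:1805.01684.

Holzer, S., & Wattenhofer, R. (2012). Optimal distributed all pairs shortest paths and applications. *PODC*.

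Huang, J., & Yang, J. (2021). UniGNN: A unified framework for graph and hypergraph neural networks. *IJCAI*.

Jiang, F., et al. (2026). The WidthWall: A strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690.

Kővári, T., Sós, V. T., & Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.*, 3.

Lee, G., Choe, M., & Shin, K. (2021). How do hyperedges overlap in real-world hypergraphs? Patterns, measures, and generators. *WWW*.

Loukas, A. (2020). What graph neural networks cannot learn: Depth vs width. *ICLR*.

Mossel, E., Oleszkiewicz, K., & Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.*, 23.

Wang, P., Yang, S., Liu, Y., Wang, Z., & Li, P. (2023). Equivariant hypergraph diffusion neural operators. *ICLR*.

Yang, M., Ying, S., Gao, Y., & Xu, X.-J. (2025). Overlap-aware meta-learning attention to enhance hypergraph neural networks for node classification. arXiv:2503.07961.

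## Appendix A. Proof for Proposition 1

Every node sends its row of $\mathbf H$. Let $c(u,v)$ count the hyperedges containing both $u$ and $v$. Then

$$
|N(v)|=\sum_{e\ni v}|e|\,m_e(v),\qquad m_e(v)=\frac1{|e|}\sum_{u\in e}\frac1{c(u,v)}.
$$

If $v\in e$ and $d_v\le d$, the terms of $m_e(v)$ lie in $[1/d,1]$. By the Chernoff and union bounds, some multiset of $O(\varepsilon^{-2}d\log n)$ members of $e$ reproduces all these averages within a factor $1\pm\varepsilon/3$.

The hyperedge knows the rows of its members, so it can select the first such multiset. It sends the corresponding rows and $|e|$. The node $v$ then obtains the numerator of $p_v$ exactly and the denominator within $1\pm\varepsilon/3$. After rescaling, the ratio is at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

## Appendix B. Lemmas 1–3

We use the notation of Section 4.1 and put $\lambda=\eta^{-2}$. Let $J$ be the law of two independent Bernoulli$(\eta)$ bits $(a,b)$. Let $J'$ be the law with the same marginals given by

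$$
J'(1,0)=J'(0,1)=\eta^2,\qquad J'(1,1)=\eta(1-\eta),\qquad J'(0,0)=1-\eta-\eta^2 .
$$

Pointwise, $J\ge\eta^2$ and $J'\le J/\eta$.

View a profile as a set of hyperedges. Given $j\in[h]$, call $e_{v,z}$ *left* if $z_j=0$ and *right* otherwise. A *$j$-square in* $C\subseteq\mathcal P^r$ consists of sets $A^0,A^1$ of left hyperedges and sets $B^0,B^1$ of right hyperedges such that all four *corners* $A^a\cup B^b$ lie in $C$. Corners may coincide.

For a law $\beta$ on squares, let $\beta J$ be the law of $A^a\cup B^b$ when the square is drawn from $\beta$ and, independently, $(a,b)\sim J$. Define $\beta J'$ likewise.

The first lemma handles the messages of the hyperedges. It rests on reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), and we prove the weak form that we need.

**Lemma 1.** *Let $R$ be a set of $M$-tuples of profiles, defined by a separate condition on the member list of each hyperedge. For laws $\beta_1,\dots,\beta_M$ on $j$-squares in $\mathcal P^r$,*

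$$
\Big(\bigotimes_u\beta_uJ'\Big)(R)\ \ge\ \Big[\Big(\bigotimes_u\beta_uJ\Big)(R)\Big]^\lambda .
$$

*Proof.* We first show that nonnegative functions $f,g$ on $\{0,1\}$ satisfy

$$
\mathbb E_{J'}\big[(f(a)g(b))^\lambda\big]\ge(\mathbb Ef\cdot\mathbb Eg)^\lambda. \tag{3}
$$

We may assume that both means are $1$. Write $f=1+x(a-\eta)$, $g=1+y(b-\eta)$ and $\Phi=fg$. Then $\mathbb E_{J'}\Phi=1+xy\,\eta(1-2\eta)$. If $xy\ge0$, Jensen's inequality gives (3).

Otherwise, by symmetry, $x>0>y$. Put $t=\Phi(1,0)-1$. Then $t\ge x(1-\eta)+|y|\eta$, so $t^2\ge4\eta(1-\eta)|xy|$ and $\mathbb E_{J'}\Phi\ge1-t^2/4$. We have $\Phi^\lambda\ge1+\lambda(\Phi-1)$ everywhere, with a surplus of at least $\binom\lambda2t^2$ at $(1,0)$. Hence

$$
\mathbb E_{J'}\Phi^\lambda\ge1-\frac{\lambda t^2}4+\frac{(\lambda-1)t^2}2\ge1 .
$$

Inequality (3) extends to functions on $\{0,1\}^M$ by induction. Condition on the last pair of bits, apply the induction hypothesis, and then apply (3) to the conditional means.

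Now condition on all $M$ squares. The member lists of the left hyperedges depend only on $(a_u)_u$, and those of the right hyperedges only on $(b_u)_u$. Thus the indicator of $R$ factors into a function of each. Apply the extended inequality, and average over the squares using Jensen's inequality. ∎

The second lemma finds squares that respect the messages of one data node. It combines the conditioning device of Bar-Yossef et al. (2004) with an entropy form of the argument of Kővári et al. (1954).

Let $C\subseteq\mathcal P^r$ have $P_0^{\otimes r}(C)=e^{-k}$, and let $\mu=P_0^{\otimes r}(\cdot\mid C)$. Let $\mu_{v,\pi}$ be $\mu$ conditioned on $y_v=\pi$. If that event is null, take any law on $\mathcal P^r$ with $y_v=\pi$. Put

$$
\mu_v^j=\sum_{\pi\in\mathcal P}P_j(\pi)\,\mu_{v,\pi}.
$$

The $v$-th marginal of $\mu^j_v$ is $P_j$.

**Lemma 2.** *For each $j\in[h]$ and integer $s\ge1$, there are laws $\beta^j_v$ on $j$-squares in $C$ and numbers $\delta_v^j$, for $v\in[r]$, such that*

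$$
\|\beta_v^jJ-\mu_v^{j-1}\|\le\delta_v^j,\qquad \|\beta_v^jJ'-\mu_v^{j}\|\le\delta_v^j,\qquad
\frac1r\sum_v\delta_v^j\le\Gamma\Big(\frac1{\sqrt s}+6\sqrt{\frac{sk}{2r}}\Big).
$$

*Proof.* **Step 1: representing patterns.** For $\sigma\in\{0,1,*\}^{[h]\setminus\{j\}}$, put

$$
w_0(\sigma)=\frac1d\prod_{i\ne j}\omega(\sigma_i),\qquad
w(\sigma)=\frac1d\prod_{i<j}\omega'(\sigma_i)\prod_{i>j}\omega(\sigma_i).
$$

Each has total mass at most $1/2$. Place the remaining mass on a new symbol $\bot$. Then $w\le\eta^{1-h}w_0$. This includes $\bot$, where the ratio is at most $2$ and equals $1$ if $h=1$.

Define a pattern $[\sigma,a,b]$ as follows. It is empty if $\sigma=\bot$ or $a=b=0$. Otherwise it is $\sigma$ with $j$-th symbol $0$, $1$ or $*$, according as $(a,b)$ is $(1,0)$, $(0,1)$ or $(1,1)$. Its left half depends only on $(\sigma,a)$, and its right half only on $(\sigma,b)$.

Under $w_0\otimes J$, $w\otimes J$ and $w\otimes J'$, this pattern has law $P_0$, $P_{j-1}$ and $P_j$, respectively. The last two product laws are at most $\Gamma$ times the first.

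**Step 2: making the halves independent.** Give $(\boldsymbol\sigma,\mathbf a,\mathbf b)$ the law $(w_0\otimes J)^{\otimes r}$, conditioned on the resulting profile $y$ lying in $C$. Given $(\sigma_v,a_v,b_v)=\xi$, the profile has law $\mu_{v,[\xi]}$.

Realize this law in the following way. Draw $(\boldsymbol\sigma,\mathbf b)$, then $s$ conditionally independent copies $\mathbf a^1,\dots,\mathbf a^s$ of $\mathbf a$. Let $\mathbf a$ be a uniformly chosen copy, and put $Z=(\boldsymbol\sigma,\mathbf a^1,\dots,\mathbf a^s)$. Given $Z$, the vectors $\mathbf a$ and $\mathbf b$ are independent.

Measure relative entropies against the law in which all symbols are independent, with laws $w_0$ and Bernoulli$(\eta)$. By the chain rule $k=k'+k''$, where $k'$ comes from $(\boldsymbol\sigma,\mathbf b)$ and $k''$ from $\mathbf a$ given these. So $(Z,\mathbf b)$ has relative entropy $k'+sk''\le sk$.

Let $k_v$ be the relative entropy of $(\sigma_v,a_v^1,\dots,a_v^s)$ plus the expected relative entropy of $b_v$ given $Z$. The chain rule and superadditivity give $\sum_vk_v\le sk$.

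**Step 3: drawing a square.** Given a symbol $\sigma$, draw $Z$ conditioned on $\sigma_v=\sigma$. For $a=0,1$, draw $A^a$ as the left half of $y$ given $Z$ and $a_v=a$. For $b=0,1$, independently draw $B^b$ as the right half given $Z$ and $b_v=b$. Whenever a condition on $\sigma_v$, $a_v$ or $b_v$ is null, omit it.

All four corners lie in $C$, because the halves are independent given $Z$. Let $\tilde\mu_{\sigma,a,b}$ be the law of $A^a\cup B^b$. Let $\beta_v^j$ be the law of the square when $\sigma\sim w$.

**Step 4: bounding the error.** Compare the true law of $(\sigma_v,Z,a_v,b_v)$ with an ideal law: draw $\sigma\sim w_0$, then $Z$ as in Step 3, and independently $(a,b)\sim J$. Their distance $\tau_v$ satisfies

$$
\begin{aligned}
\tau_v&\le\|\mathrm{Law}(\sigma_v)-w_0\|+\mathbb E\Big|\frac1s\sum_ia_v^i-\eta\Big|+\mathbb E\big|\Pr(b_v=1\mid Z)-\eta\big|\\
&\le\frac1{2\sqrt s}+3\sqrt{k_v/2}.
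\end{aligned}
$$

We used Pinsker's inequality for each term. For independent Bernoulli$(\eta)$ bits, the middle term would be at most $1/(2\sqrt s)$.

Apply the sampling rule for the corner $A^a\cup B^b$ to both laws. Under the true law it reproduces $y$. Thus $\mathrm{Law}(\xi)\,\mu_{v,[\xi]}$ and $(w_0\otimes J)(\xi)\,\tilde\mu_\xi$, as joint laws of $(\xi,y)$, are within $\tau_v$. Their $\xi$-marginals are also within $\tau_v$, so

$$
\mathbb E_{\xi\sim w_0\otimes J}\|\tilde\mu_\xi-\mu_{v,[\xi]}\|\le2\tau_v .
$$

Changing the law of $\xi$ to $w\otimes J$ or $w\otimes J'$ costs a factor of at most $\Gamma$. By Step 1, both claimed distances are at most $\delta_v^j=2\Gamma\tau_v$. The bound on the average follows by concavity. ∎

The third lemma turns an approximate decomposition into squares into an exact one.

**Lemma 3.** *Let $\nu$ be a law on $C$ and $\beta$ a law on $j$-squares in $C$. There is a law $\beta^*$ on $j$-squares in $C$ with $\beta^*J=\nu$ and $\|\beta^*-\beta\|\le\lambda\|\nu-\beta J\|$.*

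*Proof.* On the support of $\beta J$, put $\theta(y)=\min\{1,\nu(y)/\beta J(y)\}$. Multiply the mass of each square by the smallest value of $\theta$ at its corners. The image under $J$ of the retained measure is at most $\theta\cdot\beta J\le\nu$. Since $J\ge1/\lambda$, the lost mass is at most

$$
\mathbb E_\beta\sum_{a,b}\big(1-\theta(A^a\cup B^b)\big)\le\lambda\sum_y\beta J(y)(1-\theta(y))=\lambda\|\nu-\beta J\| .
$$

Supply the missing part of $\nu$ by squares whose four corners coincide. ∎

## Appendix C. Proof for Theorem 1

Use the family of Section 4.1. Since $2d\le\Gamma$, the size bounds hold. Put $s=\Gamma^{20}$ and $\zeta=\Gamma^{-4}$. Then

$$
r=s^2W,\qquad \frac1M\le\zeta\le\frac{\kappa\eta}8,\qquad (rdW+2)\Gamma^2\le M\zeta^2. \tag{4}
$$

Let $F_v$ be the fraction of data nodes with $y_v^u\ne\emptyset$, and let $T_v$ be the average of $|y^u_v|/d$. Then $T_v\le F_v$ and $p_v=d(1+MT_v)/(1+MF_v)$. When $F_v>0$, this gives

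$$
\frac{dT_v}{F_v}\le p_v\le\frac{d(T_v+\zeta)}{F_v}. \tag{5}
$$

**Step 1: a hypergraph with low overlap.** Let $\mathbb P$ draw all patterns independently from $P_0$. Call a hypergraph *typical* if every $v$ satisfies $T_v\le\kappa+\zeta$ and $F_v\ge\kappa(2-\eta)^h-\zeta$. By (1) and Hoeffding's inequality, this fails with probability at most $2re^{-2M\zeta^2}<1/2$. By (4) and (5), in a typical hypergraph every training node satisfies

$$
p_v\le\frac{1+\eta/4}{1-\eta/4}\,(1-\eta/2)^{-h}\le(1+\eta)^{h+1}.
$$

**Step 2: choosing a transcript.** Consider a transcript $t$ that occurs in the family. Let $C_u(t)$ be the set of profiles with which $u$, on hearing the earlier messages of $t$, always sends its own messages in $t$. Let $R(t)$ be the set of hypergraphs in which every hyperedge has the corresponding property. The training nodes have fixed inputs. By induction on the layers, the hypergraphs with transcript $t$ are therefore exactly

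$$
\mathcal X_t=R(t)\cap\prod_uC_u(t).
$$

There are at most $2^{(M+rd)W}$ transcripts. Moreover, the profiles and the $rdW$ bits sent by the hyperedges determine all messages of the nodes. Each tuple of profiles thus lies in $\prod_uC_u(t)$ for at most $2^{rdW}$ transcripts, and

$$
\sum_t\mathbb P\Big(\prod_uC_u(t)\Big)\le2^{rdW}.
$$

Consequently, for the transcript of a random hypergraph, each of the inequalities

$$
\mathbb P(\mathcal X_t)\ge2^{-(M+rd)W-2},\qquad
\mathbb P(\mathcal X_t)\ge2^{-rdW-2}\,\mathbb P\Big(\prod_uC_u(t)\Big)
$$

fails with probability at most $1/4$. Fix a typical hypergraph whose transcript satisfies both, and drop $t$ from $C_u(t)$ and $R(t)$.

Put $k^{(u)}=-\ln P_0^{\otimes r}(C_u)$ and $\nu_u^0=P_0^{\otimes r}(\cdot\mid C_u)$. The two inequalities give

$$
\frac1M\sum_uk^{(u)}\le2W,\qquad \Big(\bigotimes_u\nu_u^0\Big)(R)\ge2^{-rdW-2}. \tag{6}
$$

**Step 3: moving from $P_0$ to $P_h$.** Fix $u$ and $v$, and apply Lemma 2 with $C=C_u$. For $j=1,\dots,h$, apply Lemma 3 to $\nu_u^{j-1}$ and $\beta_v^j$. This gives a law $\beta^*$ with $\beta^*J=\nu_u^{j-1}$. Define $\nu_u^j=\beta^*J'$, which is supported on $C_u$.

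The errors $\epsilon_j=\|\nu_u^j-\mu_v^j\|$ satisfy

$$
\epsilon_j\le\lambda(\epsilon_{j-1}+\delta_v^j)+\delta_v^j,
\qquad\text{so}\qquad
\epsilon_h\le\Gamma^2\Big(\epsilon_0+2\sum_j\delta_v^j\Big).
$$

Here $\epsilon_0$ is the distance between $P_0$ and the $v$-th marginal of $\nu_u^0$. By superadditivity and Pinsker's inequality, its average over $v$ is at most $\sqrt{k^{(u)}/(2r)}$. Averaging over both $u$ and $v$, and using Lemma 2, (6) and concavity, we obtain

$$
\mathbb E_{u,v}\,\epsilon_h\le3h\Gamma^3\Big(\frac1{\sqrt s}+6\sqrt{\frac{sW}r}\Big)=21h\Gamma^{-7}\le\zeta .
$$

Fix $v$ for which the average over $u$ is at most $\zeta$, and put $\nu=\bigotimes_u\nu_u^h$. Applying Lemma 1 $h$ times, and then (6) and (4), gives

$$
\nu(R)\ge2^{-(rdW+2)\Gamma^2}\ge2^{-M\zeta^2}. \tag{7}
$$

**Step 4: a hypergraph with high overlap.** Under $\nu$, the profiles are independent. By (1) and the choice of $v$, the means of $T_v$ and $F_v$ are within $\zeta$ of $\kappa$ and $\kappa(1+\eta)^h$. By Hoeffding's inequality, the event

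$$
T_v\ge\kappa-2\zeta,\qquad F_v\le\kappa(1+\eta)^h+2\zeta
$$

fails with probability at most $2e^{-2M\zeta^2}<2^{-M\zeta^2}$. By (7), it holds for some hypergraph in $R$ that lies in the support of $\nu$.

This hypergraph belongs to $\mathcal X_t$, so it has the same transcript as the typical hypergraph of Step 2. By (4) and (5),

$$
p'_v\ge d\,\frac{1-\eta/4}{1+\eta/4}\,(1+\eta)^{-h}\ge d\,(1+\eta)^{-h-1}. \qquad ∎
$$

## Appendix D. Proof for Theorem 2

Use the family of Section 4.2. It has at most $(h+3)g^h|U|Q=(2hW)^{O(h^2)}$ units.

**Step 1: nested cuts.** Fix a training node $v^*$. For $j\in[h]$, let $S_j$ consist of the subgrid $\{v:v_{>j}=v^*_{>j}\}$ and the hyperedges of class below $j$ whose lines lie in that subgrid. Then $v^*\in S_1\subseteq\dots\subseteq S_h$, and $S_j$ depends only on $v^*_{>j}$.

The incidences leaving $S_j$ are of two kinds.

- Some join a training node of $S_j$ to a hyperedge of class $i\ge j$. They depend only on $X_{i+1},\dots,X_h$. Their number is $g^j\sum_{i\ge j}|U_{>i}|\le2g^j|U_{>j}|$.
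- The others join a hyperedge of $S_j$, of class $i<j$, to a data node. They depend only on $X_1,\dots,X_i$. Their number is $jg^{j-1}Q|U|$.

Neither kind depends on $X_j$. Let $c_j$ be their total number, and let $n_j=g^j|U_{\ge j}|$ be the number of entries of $X_j$. Then

$$
\frac{Wc_j}{n_j}\le\frac{2W}q+\frac{WhQq^{h-1}}g=\frac1{16h^2}. \tag{8}
$$

**Step 2: resampling the tables.** Choose $v^*$ and $X^{(h)}$ uniformly and independently. For $j=h,\dots,1$, draw $X^{(j-1)}$ uniformly among the tuples that agree with $X^{(j)}$ outside table $j$ and produce the same messages on all incidences leaving $S_j$. Each step resamples within a block of a partition. Hence every $X^{(j)}$ is uniform given $v^*$.

Put $z_i(u)=\sum_lX^{(i)}_l(v^*,u)$, and let $u\in U$ be uniform and independent of everything else. We claim that

$$
\Pr\big[z_{j-1}(u)\in\{z_j(u),\dots,z_h(u)\}\big]\le\frac1{2h}. \tag{9}
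$$

Given $v^*_{>j}$ and the other tables, the messages on the cut split the possible tables $X_j$ into at most $2^{2Wc_j}$ blocks. The uniform law on the block containing $X_j^{(j)}$ therefore has expected relative entropy at most $2Wc_j$ from the uniform law on all tables.

The position $(v^*_{\le j},u_{\ge j})$ is uniform and independent of $(v^*_{>j},X^{(h)},\dots,X^{(j)})$. By superadditivity, Pinsker's inequality and (8), the conditional law of the new entry at this position has expected distance at most $\sqrt{Wc_j/n_j}\le1/(4h)$ from uniform.

Given $v^*$, $u$ and $X^{(h)},\dots,X^{(j)}$, the value $z_{j-1}(u)$ is a fixed shift of that entry. Thus the probability in (9) is at most $h/Q+1/(4h)=1/(2h)$.

By (9), the expected number of distinct values among $z_0(u),\dots,z_h(u)$ is at least $h+1/2$. Fix $v^*$ and $X^{(0)},\dots,X^{(h)}$ such that

$$
\big|\{(u,z_i(u)):u\in U,\ 0\le i\le h\}\big|\ge(h+\tfrac12)|U|. \tag{10}
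$$

**Step 3: splicing.** Let $S_0$ be empty and let $S_{h+1}$ contain all units. Give *rank* $i$ to the units of $S_{i+1}\setminus S_i$. Define $\mathcal G'$ by giving each unit of rank $i$ its incidences from $\mathcal G(X^{(i)})$.

This definition is consistent. A node and a hyperedge whose ranks are $i<i'$, in either order, are separated by $S_j$ for every $i<j\le i'$. By Steps 1 and 2, both the presence of their incidence and the messages on it agree in $\mathcal G(X^{(i)})$ and $\mathcal G(X^{(i')})$.

By induction on the layers, each unit of rank $i$ behaves in $\mathcal G'$ as it does in $\mathcal G(X^{(i)})$. In particular, $v^*$ has rank $0$, so its outputs on $\mathcal G'$ and $\mathcal G(X^{(0)})$ agree.

**Step 4: comparing overlaps.** A hyperedge of class $i$ whose line or point contains $v^*$ has rank $i$. By (2) and (10), $|N(v^*)|\ge(h+\frac12)|U|$ in $\mathcal G'$.

In $\mathcal G(X^{(0)})$, the node $v^*$ has $|U|$ data neighbors, and its training neighbors lie on $h$ lines. There, $|N(v^*)|\le|U|+hg=(1+\frac1{4h})|U|$. The two sizes differ by a factor greater than $h$.

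Finally, the numerators of $p_{v^*}$ are equal. The training members of a class-$i$ hyperedge depend only on tables $i+1,\dots,h$, on which $X^{(i)}$ and $X^{(0)}$ agree. Its number of data members is always $|U_{\le i}|$. So the two overlap values also differ by a factor greater than $h$, and the common output fails on one of them. ∎
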